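# Greedy or Pessimistic? The Exact Trade-off for Bayesian Off-Policy Learning in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy that collects data in an interactive system usually knows something about the rewards. Bayesian off-policy learning assumes that it does not, and concludes that greedy policies are optimal. We remove this assumption and determine the exact trade-off that results. Call a method $\alpha$-consistent if its Bayesian suboptimality is within a factor $\alpha$ of the optimum under uninformative logging. Call it $\beta$-robust if it is within a factor $\beta$ of every covered policy under arbitrary logging. Both notions allow lower-order terms as the number of actions $K$ grows. For the standard linear-Gaussian prior in dimension $d\ge2$ and for $\alpha\in[1,2]$, we prove that such a method exists if and only if $d=o(\log K)$ and
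$$\beta\ \ge\ 1+\big(\sqrt\alpha-\sqrt{2\alpha-2}\big)^2 .$$
In particular, the greedy policy is 2-robust, and one policy is within a factor $(1+\sqrt2)/2$ of both benchmarks. Our upper bounds are non-asymptotic and extend to nonlinear hierarchies. For arbitrary independent priors and likelihoods, we also show that greedy earns at least the expected second-best reward under adversarial sample sizes, provided the best reward is learned.

## 1 INTRODUCTION

Off-policy learning (OPL) selects a new policy from a log of contexts, actions and rewards. With many actions, importance weights become large, which favors direct methods (DMs) that fit a reward model. Aouali et al. (2025) proposed sDM, a Bayesian DM that shares information across actions through a latent parameter. They evaluate policies by Bayesian suboptimality (BSO) and draw two conclusions. First, the greedy policy minimizes the BSO, so pessimism is unnecessary. Second, only coverage of the optimal actions matters, so a good logging policy should remove the dependence on the number of actions $K$.

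These conclusions concern different situations. The first assumes that the logging policy is *ignorable*, meaning independent of the reward parameters. Under an exchangeable prior, such a policy gives the optimal action probability $1/K$ on average. Good coverage therefore requires an *informative* logging policy, such as one trained on earlier data. The posterior used by the DM is then no longer the true posterior. Frequentist pessimism is unaffected by this dependence, but it gives up Bayes optimality. Since a learner rarely knows how informative its log is, we ask how well one policy can serve both situations.

**Contributions.** We introduce the hedged direct method (hDM), which has the training cost of sDM. With ignorable logging, its BSO is within a factor $\alpha\in[1,2]$ of the optimum. With arbitrary logging, it is within a factor
$$\beta(\alpha)=1+\big(\sqrt\alpha-\sqrt{2\alpha-2}\big)^2\tag{1}$$
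of every covered policy. Both bounds have explicit additive errors (Theorem 1). We prove that no method improves on this curve, and that no finite pair of factors is possible once the dimension is of order $\log K$ (Theorem 2). Greedy sits at the endpoint $(1,2)$, whereas standard pessimism has no finite $\alpha$. We also show that sDM itself can lose almost all the reward, and that with some structured priors every method needs data known to be randomized. Finally, we give a guarantee for greedy that needs no Gaussian or linear assumption (Theorem 3).

**Related work.** Pessimism competes with covered policies (Jin et al., 2021; Rashidinejad et al., 2021). Xiao et al. (2021) showed that minimax rates do not separate it from greedy and that no method is instance-optimal. Bayesian analyses treat the log as ignorable (Hong et al., 2023; Petrik et al., 2024; Aouali et al., 2025; Aouali, 2026). The closest work on informative sample sizes is Chen (2022), who models their effect on empirical Bayes shrinkage and proves robustness in squared error. We place no model on the logging policy and study the selected action. To our knowledge, neither a constant-factor guarantee for greedy nor the curve (1) was known. Appendix A gives further references.

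## 2 BACKGROUND

Let $K\ge2$, $M=\sqrt{2\log K}$, $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$ and $t_+=\max(t,0)$. We write $\chi_k$ for the law of the norm of a standard Gaussian vector in $\mathbb R^k$.

Contexts $X\sim\nu$ have bounded features $\phi(X)\in\mathbb R^d$, and actions lie in $[K]$. The structured prior is
$$\psi\sim q,\qquad \theta_a\mid\psi\sim\mathcal N(f_a(\psi),\Sigma_a),\qquad R\mid\psi,\theta,X,A\sim\mathcal N(\phi(X)^\top\theta_A,\sigma^2).\tag{2}$$
The $\theta_a$ are independent given $\psi$, and $\Sigma_a\succ0$. The law $q$ and the maps $f_a$ are arbitrary, with $f_a(\psi)$ integrable. Set
$$r(x,a)=\phi(x)^\top\theta_a,\qquad s_a(x)=\|\phi(x)\|_{\Sigma_a},\qquad s=\sup_{x,a}s_a(x).$$
The *standard prior* has $f_a=0$, $\Sigma_a=I_d$, $\sigma=1$ and unit-norm features. Its optimal value is $(1+o(1))M$, so $M$ is the natural scale of suboptimality.

A *logger* is a random policy $\pi_0$ with any joint law with $(\psi,\theta)$. Given $(\psi,\theta,\pi_0)$, we observe $n$ i.i.d. rounds with $X_i\sim\nu$, $A_i\sim\pi_0(\cdot\mid X_i)$ and independent reward noise. The logger is *ignorable* if $\pi_0$ is independent of $(\psi,\theta)$. It is *context-free* if $\pi_0(\cdot\mid x)$ does not depend on $x$. The sample set $S$ consists of these rounds and a possibly empty set $S_0$ of $n_0$ further rounds. The actions in $S_0$ are uniformly random, and these rounds are marked as such.

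A *method* is any randomized map from $(S,\pi_0)$ to a policy. For a random policy $\pi$ and a fresh context $X$,
$$\mathrm{BSO}(\pi)=\mathbb E\big[\max_a r(X,a)-r(X,\pi(X))\big].$$
We write $\mathrm{BSO}^*$ for the smallest BSO of any method under the given logger. A *comparator* is any policy that may depend on $(\psi,\theta,\pi_0,S)$, such as the optimal policy $\pi_*$.

## 3 HEDGED DM

### 3.1 Pitfalls of Existing Rules

An informative logger shows the learner unusually good actions. sDM attributes their rewards to the latent parameter and extrapolates to actions it has not seen. A pessimistic penalty does not repair this, and it is costly when the logger is ignorable.

**Proposition 1 (Two Failures).** *Fix $\lambda\ge0$. Consider the policy that maximizes the sDM posterior mean minus $\lambda M$ posterior standard deviations, and let $K\to\infty$.*

*(a) There are a linear-Gaussian hierarchy with $d=1$ and fixed latent dimension, and a logger with $\mathrm{BSO}(\pi_0)=\mathcal O(1)$, such that this policy has BSO $(1-o(1))M$ whenever $n\to\infty$. The optimal action has constant propensity with probability tending to one.*

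*(b) If $\lambda>0$, then for every $\alpha$ there is a problem with the standard prior, $d=2$ and an ignorable logger on which this policy has BSO at least $\alpha\,\mathrm{BSO}^*+\Omega(M)$.*

### 3.2 Off-Policy Learning

**Reward estimates.** hDM first estimates each $f_a(\psi)$ by some $\hat f_a$ computed from $S_0$ alone. For the standard prior, $\hat f_a=0$ and $S_0$ is not needed. It then updates each action separately, using all of $S$. Let
$$G_a=\sigma^{-2}\sum_{i:A_i=a}\phi(X_i)\phi(X_i)^\top,\qquad B_a=\sigma^{-2}\sum_{i:A_i=a}R_i\phi(X_i),\qquad\tilde\Sigma_a=(\Sigma_a^{-1}+G_a)^{-1}.$$
The estimated reward and its uncertainty are
$$\hat r(x,a)=\phi(x)^\top\tilde\Sigma_a(\Sigma_a^{-1}\hat f_a+B_a),\qquad u(x,a)=\|\phi(x)\|_{\tilde\Sigma_a}.$$

**Hedging.** Fix $\alpha\in[1,2]$ and let $\rho=\sqrt{d+1}+M+1$. In context $x$, let the greedy action $a_{\rm g}$ and the pessimistic action $a_{\rm p}$ attain, respectively,
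$$m=\max_a\hat r(x,a),\qquad \ell=\max_a\{\hat r(x,a)-\rho\,u(x,a)\}.$$
Draw $\gamma\sim\mathcal N(0,I_K)$ and simulate the optimal reward by
$$T=\max\Big\{m,\ \max_a\big(\phi(x)^\top\hat f_a+s_a(x)\gamma_a\big)\Big\}.$$
The policy $\hat\pi_\alpha$ plays $a_{\rm p}$ with probability
$$p=\min\Big\{1,\ (\alpha-1)\frac{T-m}{m-\ell}\Big\}\tag{3}$$
and $a_{\rm g}$ otherwise, with $p=1$ if $m=\ell$. It thus spends at most a fraction $\alpha-1$ of its estimated suboptimality on caution. The policy $\hat\pi_1$ is greedy. No propensities are used.

## 4 LINEAR-GAUSSIAN CASE

Suppose that $\psi\sim\mathcal N(\mu,\Sigma)$ and $f_a(\psi)=W_a\psi$. We take $\hat f_a=W_a\mathbb E[\psi\mid S_0]$, which is the closed-form latent update of sDM applied to $S_0$. Training has the same order of cost as sDM, and a decision costs $\mathcal O(Kd^2)$.

For any hierarchy, we measure the *latent error* by
$$\eta=s\,\mathbb E\max_a\|\hat f_a-f_a(\psi)\|_{\Sigma_a^{-1}}.$$
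In the linear case, the number of randomized rounds needed to control it does not grow with $K$.

**Proposition 2 (Latent Error).** *Let $H=\mathbb E[W_A^\top\phi(X)\phi(X)^\top W_A]$, with $A$ uniform, be invertible. Let $v^2=\sigma^2+s^2+\sup_{x,a}\|W_a^\top\phi(x)\|_\Sigma^2$. Then*
$$\eta\le sv\max_a\|\Sigma_a^{-1/2}W_a\|_{\rm op}\sqrt{\operatorname{tr}(H^{-1})\big(1/n_0+1/K\big)}.$$

## 5 ANALYSIS

All proofs are in Appendices B to D.

### 5.1 Error Terms

**Coverage.** The coverage error of a comparator is
$$c(\pi)=\rho\,\big(\mathbb E\,u(X,\pi(X))^2\big)^{1/2}.$$

**Selection.** Let $h_a=\phi(X)^\top f_a(\psi)$. With fresh independent variables $Z_a\sim\chi_k$ and $\gamma_a\sim\mathcal N(0,1)$, define
$$\omega_k=\mathbb E\Big(\max_a\{h_a+s_a(X)Z_a\}-\max_a\{h_a+s_a(X)\gamma_a\}\Big)_++\frac sM .$$
This quantity does not depend on the logger or on $n$.

**Proposition 3 (Size of the Errors).**

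*(a) We always have $\omega_k\le s(\sqrt{2k}+2)$.*

*(b) Suppose the actions form a fixed number of types that share $(f_a,\Sigma_a)$, each with at least $N$ actions. For fixed $k$, $\omega_k=\mathcal O(s\log\log N/\sqrt{\log N})$ as $N\to\infty$.*

*(c) Suppose $\pi$ is a function of $(\psi,\theta,\pi_0)$, uses at most $K_\pi$ actions, and satisfies $\pi_0(\pi(x)\mid x)\ge1/C$ for all $x$. Then $c(\pi)\le\rho\sqrt{C(\sigma^2+s^2)\,dK_\pi/(n+1)}$.*

### 5.2 Theoretical Results

**Theorem 1 (Consistency and Robustness).** *Consider any prior of the form (2). Let $\alpha\in[1,2]$ and $\omega=\omega_{d+1}$.*

*(i) For every ignorable logger,*
$$\mathrm{BSO}(\hat\pi_\alpha)\le\alpha\,\mathrm{BSO}^*+(\alpha-1)\,\omega+4\eta.$$

*(ii) For every logger and every comparator $\pi$,*
$$\mathrm{BSO}(\hat\pi_\alpha)\le\beta(\alpha)\big(\mathrm{BSO}(\pi)+2c(\pi)+\omega\big)+6\eta.$$

*For context-free loggers, both bounds also hold with $\omega=\omega_3$, in every dimension.*

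Taking $\alpha=1$ and $\pi=\pi_*$ gives
$$\mathrm{BSO}(\hat\pi_1)\le4c(\pi_*)+2\omega+6\eta.$$
This is a single-policy coverage guarantee for a greedy policy under an arbitrary logger. The term $\omega$ is bounded independently of $K$. For the standard prior in fixed dimension it tends to zero as $K$ grows, while the optimal value diverges.

We next show that the factors are optimal. Let $K\to\infty$, with the dimension $d$ allowed to depend on $K$. A pair $(\alpha,\beta)\in[1,\infty)^2$ is *achievable* if some sequence of methods $\hat\pi$ satisfies the following for all sequences of context distributions, features, sample sizes and loggers.

- **(C)** If the logger is ignorable, then $\mathrm{BSO}(\hat\pi)\le\alpha\,\mathrm{BSO}^*+o(M)$.
- **(R)** If a comparator has $c(\pi)=o(M)$, then $\mathrm{BSO}(\hat\pi)\le\beta\,\mathrm{BSO}(\pi)+o(M)$.

The method may know the prior, $\nu$ and the whole policy $\pi_0$. It does not know how $\pi_0$ depends on the parameters.

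**Theorem 2 (Exact Frontier).** *Consider the standard prior with $d\ge2$ and $n_0=0$. The pair $(\alpha,\beta)$ is achievable if and only if*
$$d=o(\log K)\qquad\text{and}\qquad\beta\ge\beta(\min\{\alpha,2\}).$$

| Policy | Consistency $\alpha$ | Robustness $\beta$ |
|---|---|---|
| Greedy, $\hat\pi_1$ | $1$ | $2$ |
| Balanced hDM | $(1+\sqrt2)/2\approx1.207$ | $(1+\sqrt2)/2$ |
| Cautious hDM, $\hat\pi_2$ | $2$ | $1$ |
| Standard pessimism | unbounded | $1$ |

For structured priors, Theorem 1 uses marked rounds to make $\eta$ small. They cannot be dispensed with in general.

**Proposition 4 (Marked Rounds Are Necessary).** *There is a sequence of priors (2), with $d=s=1$, a scalar Gaussian $\psi$ and affine $f_a$, for which no pair is achievable when $n_0=0$. With $n_0=1$, every pair $(\alpha,\beta(\alpha))$ is achievable.*

**Technical challenges.** Under an informative logger, $\hat r$ is not a conditional expectation. A union bound controls its error only to order $M$, which is the whole range of the problem. We instead bound $2\hat r-r$, the reflection of the true reward through its estimate. After standardization, this is the inner product of a unit vector with a $(d+1)$-dimensional Gaussian vector. The logger can steer the unit vector, but this barely raises the maximum over actions when $d=o(\log K)$. Hence an action estimated to be within $y$ of the optimum is truly within about $2y$. The lower bounds use informative loggers whose data are indistinguishable from ignorable data.

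### 5.3 Arbitrary Priors and Likelihoods

Now let the $\theta_a$ be independent with arbitrary laws $P_a$. Let $r(x,a)$ be any integrable function of $(x,\theta_a)$. Action $a$ has a stream of observations $Y_{a,1},Y_{a,2},\dots$ with any known law given $\theta_a$, independently across actions. An adversary sees all parameters and streams, and reveals the first $N_a\in\{0,1,\dots,\infty\}$ observations of each. This includes every context-free logger.

The learner uses working priors $Q_a$ with $\kappa^{-1}\le dP_a/dQ_a\le\kappa$. It computes posterior means $\hat r(x,a)$ as if the $N_a$ were fixed, and plays a maximizer $\hat a$. Let $r_{(1)}\ge\dots\ge r_{(K)}$ be the ordered rewards in the fresh context $X$.

**Theorem 3 (Second-Best Guarantee).** *For $\varepsilon\ge0$, let $E_\varepsilon=\{\max_a\hat r(X,a)\ge r_{(1)}-\varepsilon\}$. Then*
$$\mathbb E\Big[\big(r_{(1)}-r(X,\hat a)-\varepsilon\big)_+\mathbf 1_{E_\varepsilon}\Big]\le\kappa^2\,\mathbb E\Big[r_{(1)}-r_{(2)}+\sum_{j=1}^K\big(\varepsilon-r_{(1)}+r_{(j)}\big)_+\Big].$$
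*In particular, if $\kappa=1$ and the optimal reward is estimated exactly, then $\mathbb E\,r(X,\hat a)\ge\mathbb E\,r_{(2)}$. For $\kappa=1$ and $\varepsilon=0$, the constant in the display cannot be improved.*

The event $E_\varepsilon$ holds as soon as the optimal reward is estimated to accuracy $\varepsilon$. Misspecification costs $\kappa^2$, although the joint priors can differ by a factor $\kappa^K$.

## 6 CONCLUSION

We determined the exact trade-off between Bayes optimality and single-policy coverage in large action spaces. Greedy policies remain within a factor two of every covered policy, provided the shared parameter is learned from randomized data.

The frontier is a first-order statement at scale $\sqrt{\log K}$, and the additive terms may matter at practical values of $K$. We report no experiments. Theorems 1 and 2 assume Gaussian conditional priors and Gaussian noise, and our lower bound on the curve needs $d\ge2$. The optimal factors for context-free loggers and for non-Gaussian priors remain open.

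## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

- **Appendix A** credits further related ideas.
- **Appendix B** proves Theorem 1 and Propositions 2 and 3.
- **Appendix C** proves Theorem 2 and Propositions 1 and 4.
- **Appendix D** proves Theorem 3.

## A EXTENDED RELATED WORK

Ignorability is due to Rubin (1976). Dawid (1994) explains why selection based on observed data leaves a posterior valid. Our loggers select on the parameters, so that argument does not apply. Azizzadenesheli et al. (2023) show that lower confidence bounds can be far from Bayes-optimal when noise levels do not depend on the rewards. Petrik et al. (2024) reach a similar conclusion for high-confidence regret. Proposition 1(b) is in the same spirit.

Restricting the latent update to part of the data is a cut in the sense of Plummer (2015). Bonner and Vasile (2018) also combine a biased log with a small randomized one. The terms consistency and robustness come from algorithms with predictions (Lykouris and Vassilvitskii, 2018).

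Without noise, our reflection bound is the classical fact that a reflected proximal map is nonexpansive. Its dimension-free version uses Pitman (1975). The stopping argument in Theorem 3 is the one behind Doob's maximal inequality (see Blackwell and Dubins, 1963). Milgrom and Roberts (1986) show, in a different model, that competition can protect a credulous decision maker.

We do not use the BSO bounds of Aouali et al. (2025). Their first bound needs a factor that grows with $K$: with $d=1$, independent standard Gaussian actions and no data, the BSO is $(1+o(1))M$, while the stated bound is constant.

## B PROOFS OF THE UPPER BOUNDS

We use the following standard facts (Boucheron et al., 2013).

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$ and is $L$-sub-Gaussian about its mean.
- For $t\ge0$, such a function exceeds its median by more than $Lt$ with probability at most $\mathbb P(\gamma_1>t)$.
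- For $t\ge0$, both $\mathbb P(|\gamma_1|>t)$ and $\mathbb E(\gamma_1-t)_+$ are at most $e^{-t^2/2}$.
- The ratio $\max_{a\le N}\gamma_a/\sqrt{2\log N}$ tends to one in $L^2$.

### B.1 Two Lemmas

Fix a context $x$ and drop it from the notation, writing $r_a,\hat r_a,u_a,s_a,h_a$. Let $r_a^\circ$ be the estimate obtained by replacing $\hat f_a$ with $f_a(\psi)$.

**Lemma 1 (Reflection).** *For every logger, there are random variables $Z_a,Z_a'$ such that*
$$|r_a^\circ-r_a|\le u_aZ_a,\qquad\max\{r_a,\ 2r_a^\circ-r_a\}\le h_a+s_aZ_a'.$$
*Given $\psi$, the $Z_a$ are i.i.d. $\chi_{d+1}$ and the $Z'_a$ are i.i.d. $\chi_k$, with $k=d+1$. For a context-free logger, one may instead take $k=3$.*

*Proof.* Put
$$\xi_a=\Sigma_a^{-1/2}(\theta_a-f_a(\psi)),\qquad v=\Sigma_a^{1/2}\phi,\qquad P=\Sigma_a^{-1/2}\tilde\Sigma_a\Sigma_a^{-1/2}.$$
Then $0\prec P\preceq I$, $\|v\|=s_a$ and $v^\top Pv=u_a^2$. Write $B_a=G_a\theta_a+\zeta_a$. Given $(\psi,\theta)$ and all logged contexts and actions, the $\zeta_a\sim\mathcal N(0,G_a)$ are independent. Moreover,
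$$r_a^\circ-r_a=-v^\top P\xi_a+\phi^\top\tilde\Sigma_a\zeta_a .$$
The last term has conditional variance $b^2=v^\top(P-P^2)v$. Write it as $bg_a$, taking a fresh standard Gaussian $g_a$ if $b=0$. The conditional law of $(g_a)_a$ is always $\mathcal N(0,I_K)$. Hence, given $\psi$, the vectors $(\xi_a,g_a)$ are i.i.d. standard Gaussian.

With $w=(-Pv,b)$, we have
$$r_a^\circ-r_a=\langle w,(\xi_a,g_a)\rangle,\qquad r_a-h_a=\langle(v,0),(\xi_a,g_a)\rangle .$$
Now $\|w\|^2=u_a^2$ and
$$\|(v,0)+2w\|^2=s_a^2-4v^\top Pv+4u_a^2=s_a^2 .$$
Cauchy–Schwarz gives the claims with $Z_a=Z_a'=\|(\xi_a,g_a)\|$.

Suppose now that the logger is context-free. We can generate $S$ by drawing the actions first, then reading the observations of each action from its own stream. The contexts and noises in these streams are i.i.d. and independent of $(\psi,\theta)$. Condition on $\psi$ and on the stream contexts. The posterior means of $r_a$ after $0,1,\dots,n+n_0$ observations, followed by $r_a$ itself, form a Gaussian martingale.

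On an enlarged space, this martingale is $h_a+s_a\mathcal B_a(t)$ evaluated at times in $[0,1]$, with $r_a=h_a+s_a\mathcal B_a(1)$. Here the $\mathcal B_a$ are independent Brownian motions. Since $r_a^\circ$ is one of its values, we may take
$$Z_a'=2\max_{t\le1}\mathcal B_a(t)-\mathcal B_a(1).$$
By Pitman (1975), twice the running maximum of a Brownian motion minus the motion is a three-dimensional Bessel process. Thus $Z_a'\sim\chi_3$. ∎

**Lemma 2 (The Curve).** *Let $\alpha\in[1,2]$ and $\beta\ge1$. Then $\beta\ge\beta(\alpha)$ if and only if*
$$\Big(1-\frac{\alpha-1}\tau\Big)(1-\tau)\le(\beta-1)(1+\tau)\quad\text{for all }\tau\in(0,1).\tag{4}$$

*Proof.* Let $A=\alpha-1$ and $B=\beta-1$. Inequality (4) reads $A+\beta-2B\le A/\tau+\beta\tau$. Since $A\le\beta$, the infimum of the right side is $2\sqrt{A\beta}$. So (4) is equivalent to $\sqrt\beta\le\sqrt A+\sqrt{2B}$. Squaring and rearranging gives $\alpha\le(\sqrt B+\sqrt{2A})^2$, which is $\beta\ge\beta(\alpha)$. ∎

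### B.2 Proof of Theorem 1

Let $\hat a$ be the action played, and define
$$r_*=\max_ar_a,\quad m^\circ=\max_ar^\circ_a,\quad U=\max_a(h_a+s_aZ_a'),\quad T^\circ=\max_a(h_a+s_a\gamma_a).$$
Let $y=T-m\ge0$, $\Delta=m-\ell\ge0$ and $D=s\max_a\|\hat f_a-f_a(\psi)\|_{\Sigma_a^{-1}}$. Since $P\preceq I$, we have $|\hat r_a-r_a^\circ|\le D$. Also $|\phi^\top\hat f_a-h_a|\le D$. Expectations below include the context, and
$$\mathbb ED=\eta,\qquad\mathbb ET^\circ=\mathbb Er_*,\qquad\mathbb E(U-T^\circ)_+=\omega-s/M .$$

**Part (i).** For an ignorable logger, $r_a^\circ=\mathbb E[r_a\mid S,\psi]$. Hence $\mathbb Er_{\hat a}=\mathbb Er^\circ_{\hat a}$, and $\mathbb E[r_*-m^\circ]\le\mathrm{BSO}^*$.

We have $\hat r_{a_{\rm p}}\ge m-\Delta$, and $p\Delta\le(\alpha-1)y$ by (3). Therefore
$$\mathrm{BSO}(\hat\pi_\alpha)\le\mathbb E[r_*-m^\circ]+2\eta+(\alpha-1)\mathbb Ey.$$
Since $m^\circ\le\mathbb E[r_*\mid S,\psi]$ and $r_*\le U$, Jensen's inequality gives
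$$\mathbb E(m^\circ-T^\circ)_+\le\mathbb E(r_*-T^\circ)_+\le\omega.$$
Also $y\le(T^\circ-m^\circ)_++2D$. Thus $\mathbb Ey\le\mathbb E[r_*-m^\circ]+\omega+2\eta$. Substituting and using $\alpha\le2$ proves (i).

**Part (ii).** Let $\beta=\beta(\alpha)$ and $Z_*=\max_aZ_a$. Gaussian concentration gives $\mathbb EZ_*\le\rho-1$ and $\operatorname{Var}Z_*\le1$, so $\mathbb EZ_*^2\le\rho^2$. It also gives
$$\mathbb E(Z_*-\rho)_+\le K\int_M^\infty e^{-t^2/2}\,dt\le1/M.$$
By Lemma 1, $r_{a_{\rm g}}\ge2m-2D-U$ and $r_{a_{\rm p}}\ge\ell-D-s(Z_*-\rho)_+$. Since $T\ge T^\circ-D$,
$$T-r_{a_{\rm g}}\le2y+(U-T^\circ)_++3D,\qquad T-r_{a_{\rm p}}\le y+\Delta+D+s(Z_*-\rho)_+ .$$
We claim that
$$p(y+\Delta)+2(1-p)y=y+\Delta+(1-p)(y-\Delta)\le\beta(y+\Delta).$$
This is clear if $p=1$ or $\Delta\ge y$. Otherwise $\tau=\Delta/y$ lies in $(0,1)$ and $p=(\alpha-1)/\tau$, so the claim is (4). Since $y+\Delta=T-\ell$, we obtain
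$$\mathbb E[T-r_{\hat a}]\le\beta\,\mathbb E[T-\ell]+\omega+3\eta.\tag{5}$$
For $a=\pi(x)$, Lemma 1 gives $\ell\ge r_a-u_a(Z_*+\rho)-D$. By Cauchy–Schwarz,
$$\mathbb E[r_*-\ell]\le\mathrm{BSO}(\pi)+2c(\pi)+\eta.\tag{6}$$
Finally, $r_a^\circ$ is the average of $r_a$ and $2r_a^\circ-r_a$, so $m^\circ\le U$. Hence $T\le T^\circ+(U-T^\circ)_++D$, and $\mathbb E[T-r_*]\le\omega+\eta$. Rearranging (5) gives
$$\mathrm{BSO}(\hat\pi_\alpha)\le(\beta-1)\mathbb E[T-r_*]+\beta\,\mathbb E[r_*-\ell]+\omega+3\eta .$$
By (6), this is at most $\beta(\mathrm{BSO}(\pi)+2c(\pi)+\omega)+(2\beta+2)\eta$. Since $\beta\le2$, (ii) follows. ∎

The bound on $r_{a_{\rm p}}$ and (6) also show that always playing $a_{\rm p}$ is 1-robust under the standard prior, as stated in the table.

### B.3 Proof of Proposition 2

It suffices to bound $\mathbb E\|\mathbb E[\psi\mid S_0]-\psi\|^2$. This is at most the squared error of any estimator based on $S_0$. Let
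$$z_i=W_{A_i}^\top\phi(X_i),\qquad Y_i=H^{-1}z_i(R_i-z_i^\top\mu),$$
and use the estimator $\mu+n_0^{-1}\sum_iY_i$.

Given $(\psi,\theta)$, the $Y_i$ are i.i.d. Their average has expected conditional variance at most $\mathbb E\|Y_1\|^2/n_0\le v^2\operatorname{tr}(H^{-1})/n_0$. Its conditional bias as an estimator of $\psi-\mu$ is
$$\frac1K\sum_a\mathbb E_X\big[H^{-1}W_a^\top\phi(X)\phi(X)^\top\big](\theta_a-W_a\psi).$$
The summands are independent and centered. By Jensen's inequality, the bias has second moment at most $s^2\operatorname{tr}(H^{-1})/K$. Adding the two terms proves the claim. ∎

### B.4 Proof of Proposition 3

**(a)** Condition on $(\psi,X)$, and call the two maxima in the definition of $\omega_k$ respectively $U$ and $T^\circ$. By Markov's inequality, the median of $\chi_k$ is at most $\sqrt{2k}$. So $Z_a$ is stochastically smaller than $\sqrt{2k}+(\gamma_a)_+$. If $b$ maximizes $h_a$, then
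$$\max_a\{h_a+s_a(\gamma_a)_+\}=\max\{T^\circ,h_b\}\le T^\circ+s(-\gamma_b)_+.$$
Hence $\mathbb EU-\mathbb ET^\circ\le s\sqrt{2k}+s/\sqrt{2\pi}$. Since $\operatorname{Var}(U-T^\circ)\le2s^2$, the positive part of the centered difference has mean at most $s/\sqrt2$. Finally, $1/\sqrt{2\pi}+1/\sqrt2+1/M\le2$.

**(b)** The positive part in $\omega_k$ is at most the sum of the same quantities over types. It therefore suffices to bound $\mathbb E(\max_{a\le N}Z_a-\max_{a\le N}\gamma_a)_+$. Put $L=\sqrt{2\log N}$ and $t_\pm=L\pm(k+3)\log L/L$.

The tail bound $\mathbb P(Z_a>t)\le C_kt^ke^{-t^2/2}$, valid for $t\ge1$, gives $\mathbb E(\max_aZ_a-t_+)_+=\mathcal O(1/L)$. For large $N$ we have $N\,\mathbb P(\gamma_1>t_-)\ge L^2$, so $\mathbb P(\max_a\gamma_a\le t_-)\le e^{-L^2}$. Cauchy–Schwarz then gives $\mathbb E(t_--\max_a\gamma_a)_+=\mathcal O(1/L)$. Adding $t_+-t_-$ proves the claim.

**(c)** Discard $S_0$, which can only increase $u$, and condition on $(\psi,\theta,\pi_0)$. Let $\mathcal J$ be the set of actions used by $\pi$, and draw an extra logged round $(X,A)$. Then
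$$\mathbb E\,u(X,\pi(X))^2\le C\,\mathbb E[u(X,A)^2\mathbf 1_{A\in\mathcal J}].$$
Let $u_+$ be the uncertainty after adding this round. At $(X,A)$, the rank-one update gives $u_+^2=\sigma^2u^2/(\sigma^2+u^2)$, so $u^2\le(1+s^2/\sigma^2)u_+^2$.

For each action, the sum of $u_+^2$ over its rounds is $\sigma^2\operatorname{tr}(\tilde\Sigma_aG_a)\le\sigma^2d$, with both matrices computed from all $n+1$ rounds. By exchangeability, $\mathbb E[u_+(X,A)^2\mathbf 1_{A\in\mathcal J}]\le\sigma^2dK_\pi/(n+1)$. ∎

## C PROOFS OF THE LOWER BOUNDS

Sufficiency in Theorem 2 follows from Theorem 1, because $\eta=0$ and $\omega=\mathcal O(\sqrt d)=o(M)$. Sections C.1 to C.3 prove necessity.

### C.1 Reduction to Two Loggers

Fix $0<y<t<z\le1$. Let a context $x_0$ with feature $e_1$ have probability $1-\zeta$, where $\zeta\to0$. The other contexts contribute $\mathcal O(\zeta M)=o(M)$ to any BSO. Write $V_a=\theta_{a,1}$.

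Call the first $\lceil K^{(1-t)^2}\rceil$ actions *safe*, and denote this set by $\mathcal A_0$. Our loggers are uniform on $\mathcal A_0$ at $x_0$. The comparator $\pi$ always plays $\arg\max_{a\in\mathcal A_0}V_a$, so $\mathrm{BSO}(\pi)=tM+o(M)$. After $N$ observations of an action at $x_0$, its squared uncertainty there is at most $1/(1+N)$. Hence
$$\mathbb E\,u(X,\pi(X))^2\le\zeta+\frac{|\mathcal A_0|}{(1-\zeta)n}.\tag{7}$$
Say that a logger has *level* $l$ if
$$\mathbb E\Big(\max_{a\notin\mathcal A_0}\mathbb E[V_a\mid S,\pi_0]-(1-l)M\Big)_+=o(M).$$

**Lemma 3.** *Suppose an ignorable logger has level $y$ and $\mathrm{BSO}^*\le yM+o(M)$. Suppose a second logger has level $z$ and $c(\pi)=o(M)$. Suppose their laws of $(S,\pi_0)$ are at total variation distance $o(1)$. If $(\alpha,\beta)$ is achievable, then some $\bar p\in[0,1]$ satisfies*
$$\bar pt+(1-\bar p)y\le\alpha y,\qquad\bar pt+(1-\bar p)z\le\beta t.\tag{8}$$

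*Proof.* Along a subsequence, the probability that the method plays a safe action at $x_0$ has the same limit $\bar p$ under both loggers. We have $\mathbb E(\max_{a\in\mathcal A_0}V_a-(1-t)M)_+=o(M)$. Under a logger of level $l$, the method therefore earns at most
$$\bar p(1-t)M+(1-\bar p)(1-l)M+o(M).$$
Its BSO is at least $(\bar pt+(1-\bar p)l)M-o(M)$. Now apply (C) and (R). ∎

### C.2 The Curve Cannot Be Improved

Let $2\le d=o(\log K)$ and $\alpha\le2$. Fix $\tau\in(0,1)$, and take
$$y=\tfrac12,\quad t=\tfrac{1+\tau}2,\quad z=1,\quad\zeta=\varepsilon=\tfrac1{\log K},\quad p_0=\tfrac{\varepsilon}{\sqrt K},\quad n=K.$$
There is one other context $x_1$, with feature $(e_1+e_2)/\sqrt2$. Let $Y_a=r(x_1,a)$. At $x_1$, both loggers are uniform on $\{1\}\cup\mathcal A_1$, where $\mathcal A_1$ is a random set of non-safe actions. By (7), $c(\pi)=o(M)$.

**The loggers.** Let $Q=\mathcal N(0,\operatorname{diag}(\varepsilon^2,2-\varepsilon^2))$, and let $\Lambda$ be its density with respect to $\mathcal N(0,I_2)$. Non-safe actions enter $\mathcal A_1$ independently.

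- The ignorable logger includes $a$ with probability $p_0$.
- The informative logger includes $a$ with probability $\min\{1,p_0\Lambda(\theta_{a,1},\theta_{a,2})\}$.

Under $Q$, the reward $Y_a$ is still standard Gaussian, but $V_a$ is nearly zero.

**Indistinguishability.** Let $\mathcal I=(\mathcal A_1,(Y_a)_{a\in\mathcal A_1},(\theta_a)_{a\in\mathcal A_0})$. Both loggers generate $(S,\pi_0)$ from $\mathcal I$ by the same kernel, so it suffices to compare the laws of $\mathcal I$.

For one action, the measure $\mathbb P(a\in\mathcal A_1,Y_a\in\cdot)$ equals $p_0\,\mathcal N(0,1)$ under the first logger. Under the second it is dominated by this measure, with missing mass at most $p_0\,Q(\Lambda>1/p_0)$. Since $\Lambda(\theta_1,\theta_2)\le\varepsilon^{-1}e^{\theta_2^2/4}$,
$$Q(\Lambda>1/p_0)\le Q(\theta_2^2>2\log K)\le K^{-1/2}.$$
Summing over actions, the total variation distance is at most $Kp_0K^{-1/2}=\varepsilon$.

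**The ignorable logger.** Here $\mathbb E[V_a\mid\mathcal I]=Y_a/\sqrt2$ on $\mathcal A_1$, and it is zero for the other non-safe actions. Also,
$$\mathbb E\big(\max_{a\in\mathcal A_1}Y_a-M/\sqrt2\big)_+\le Kp_0e^{-M^2/4}=\varepsilon .$$
By Jensen's inequality, the logger has level $1/2$.

With probability tending to one, $|\mathcal A_1|=K^{1/2-o(1)}$ and each member is logged at least $\sqrt K/2$ times. The empirical means are then uniformly within $o(1)$ of the $Y_a$ in probability. Playing the member with the largest empirical mean earns $M/2-o(M)$ at $x_0$, where Cauchy–Schwarz handles the exceptional event. Thus $\mathrm{BSO}^*\le M/2+o(M)$.

**The informative logger.** The inclusion probability is even in $\theta_a$, so excluded non-safe actions have conditional mean zero. The measure $\mathbb P(a\in\mathcal A_1,V_a\in\cdot)$ is dominated by $p_0\,\mathcal N(0,\varepsilon^2)$. Hence $\mathbb E(\max_{a\in\mathcal A_1}V_a-\varepsilon M)_+=o(1)$, and the logger has level $1$.

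**Conclusion.** The inequalities (8) become $\bar p\tau\le\alpha-1$ and $(1-\bar p)(1-\tau)\le(\beta-1)(1+\tau)$. Together they give (4) for this $\tau$. Since $\tau$ was arbitrary, Lemma 2 gives $\beta\ge\beta(\alpha)$. ∎

### C.3 The Dimension Condition Is Necessary

Suppose $d\ge c_0\log K$ along a subsequence, for some $c_0>0$. Fix a small $\lambda>0$ with $4\sqrt\lambda\le\sqrt{c_0/8}$. Set $b=\sqrt{1-\lambda^2}$ and $\varrho=(1+\lambda^{3/2})^{-1}$, and take
$$y=1-b\le\lambda^2,\qquad t=\lambda^{7/4},\qquad z=1-\varrho\ge\lambda^{3/2}/2.$$
Write $\theta_a=(V_a,\theta_a^\perp)$, and let $\mathsf m$ be the median of $\|\theta_a^\perp\|$. For large $K$, $\mathsf m\ge\sqrt d/2\ge M\sqrt{c_0/8}$. For a unit vector $w\in\mathbb R^{d-1}$, put $v(w)=(b,\lambda w)$.

**The loggers.** Independently for each non-safe action, a logger decides whether to include it in $\mathcal A_1$ and, if so, chooses a direction $w_a$. Let $Y_a=v(w_a)^\top\theta_a$.

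- The ignorable logger includes $a$ with probability $\varrho/2$ and draws $w_a$ uniformly.
- The informative logger includes $a$ with probability $\mathbf 1\{\|\theta_a^\perp\|\ge\mathsf m\}\,e^{-(\varrho^{-2}-1)V_a^2/2}$. It draws $w_a$ uniformly among the unit solutions of $v(w)^\top\theta_a=V_a/\varrho$, or uniformly on the sphere if there is none.

The second logger also includes $a$ with overall probability $\varrho/2$. Given inclusion, $V_a\sim\mathcal N(0,\varrho^2)$. By rotation invariance, $w_a$ is uniform and independent of $V_a$.

Since $0\le\varrho^{-1}-b\le2\lambda^{3/2}$, a solution exists whenever $2\sqrt\lambda|V_a|\le\mathsf m$. This holds if $|V_a|\le2M$, hence for all included actions with probability at least $1-K^{-3}$. Under the first logger, $w_a$ is uniform and $Y_a$ is an independent standard Gaussian. So the two laws of
$$\mathcal I=\big(\mathcal A_1,(w_a,Y_a)_{a\in\mathcal A_1},(\theta_a)_{a\in\mathcal A_0}\big)$$
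are within $K^{-3}$ in total variation.

**The contexts.** Let $\zeta=1/(dK)$ and $\delta=1/(dK^2)$. Let $\mathcal W$ be a finite $\delta$-net of the unit sphere of $\mathbb R^{d-1}$. The contexts other than $x_0$ are the pairs $(j,w)\in[K]\times\mathcal W$. They are equally likely and have features $v(w)$.

At $(j,w)$, the logger plays $j$ if $j\in\mathcal A_1$ and $w$ is the net point nearest to $w_j$. Otherwise it plays action 1. Take $n=K^3|\mathcal W|/\zeta$, so each member of $\mathcal A_1$ is logged $K^2$ times on average. By (7), $c(\pi)\to0$.

If the rewards of each $a\in\mathcal A_1$ had mean exactly $Y_a$, both loggers would generate $(S,\pi_0)$ from $\mathcal I$ by the same kernel. Rounding to the net changes this mean by at most $\delta\|\theta_a\|$. The resulting Kullback–Leibler divergence is at most $K^3\delta^2d/2\to0$. By Pinsker's inequality, the two laws of $(S,\pi_0)$ are at distance $o(1)$.

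**The levels.** Under either logger, excluded non-safe actions have conditional mean zero. Under the ignorable logger, the conditional mean of $V_a$ given its logged direction and mean reward is $b$ times that reward, which is standard Gaussian. So the logger has level $1-b$. As in C.2, playing the largest empirical mean gives $\mathrm{BSO}^*\le(1-b)M+o(M)$. Under the informative logger, included actions have $V_a\sim\mathcal N(0,\varrho^2)$, so the logger has level $1-\varrho$.

**Conclusion.** By (8), $\bar p\le\alpha y/t\le\alpha\lambda^{1/4}$ and $1-\bar p\le\beta t/z\le2\beta\lambda^{1/4}$. These are incompatible for small $\lambda$. This completes the proof of Theorem 2. ∎

### C.4 Proof of Proposition 1

**(a)** Take $\phi\equiv1$, $\sigma=\Sigma_a=1$ and $\psi\sim\mathcal N(0,I_J)$, where $\sqrt J/2>1+\sqrt2\lambda$. Split the first $K-1$ actions into $J$ nearly equal groups, with $f_a(\psi)=\psi_j$ in group $j$. Let $f_K(\psi)=J^{-1/2}\sum_j\psi_j$. Every action then has marginal law $\mathcal N(0,2)$.

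The logger is uniform on the best actions of the $J$ groups. The group maxima have bounded variances, and their means differ by $\mathcal O(1)$. Hence $\mathrm{BSO}(\pi_0)=\mathcal O(1)$. With probability tending to one, action $K$ is not optimal, and then the optimal action has propensity $1/J$.

The logged action of group $j$ has count $N_j\to\infty$ and empirical mean $\bar R_j=(1+o(1))M$, in probability. The sDM posterior mean of $\psi_j$ is $\bar R_j/(2+1/N_j)$. So the estimated rewards, divided by $M$, tend to $1$ for logged actions, to $1/2$ for other group members, and to $\sqrt J/2$ for action $K$. All posterior standard deviations are at most $\sqrt2$. The policy therefore plays action $K$ with probability tending to one, and its value is $o(M)$ by Cauchy–Schwarz.

**(b)** Use the setting of C.1 with $t=\lambda\tau/2$ for a small $\tau>0$, $\zeta=1/\log K$ and $n=K^2$. Add one context with feature $(\sqrt{1-\tau^2},\tau)$, at which the logger is uniform on all non-safe actions. This logger is ignorable. Playing the largest empirical mean in that context gives
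$$\mathrm{BSO}^*\le\big(1-\sqrt{1-\tau^2}\big)M+o(M)\le\tau^2M+o(M).$$
At $x_0$, non-safe actions have $u\ge\tau$, so their penalized scores are at most $(1-\lambda\tau+o(1))M$ in probability. The best safe action has penalized score $(1-t-o(1))M$. The policy thus plays a safe action with probability tending to one, and its BSO is at least $\lambda\tau M/2-o(M)$. Take $\tau<\lambda/(2\alpha)$. ∎

### C.5 Proof of Proposition 4

Take one context, $\phi=\sigma=\Sigma_a=1$, $n=K$ and $\psi\sim\mathcal N(0,M^2)$. Let $f_1=0$, $f_2=\psi$ and $f_a=\psi-2M$ for $a\ge3$. One marked round estimates $\psi$ with expected error $\mathcal O(1)$. Theorem 1 then gives the claim for $n_0=1$.

Now let $n_0=0$. The comparator plays action 2 if $\psi>0$ and action 1 otherwise, so its BSO is $\mathcal O(1)$. Let $I=[-M/4,-M/8]$, which has constant prior probability.

- The ignorable logger is uniform on $\{1,B\}$, with $B$ uniform on $\{3,\dots,K\}$. The rewards of $B$ reveal $\psi$ up to $\mathcal O(1)$, so $\mathrm{BSO}^*=\mathcal O(1)$.
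- The informative logger is uniform on $\{1,2\}$ if $\psi\notin I$. Otherwise it is uniform on $\{1,B\}$, where $B=a\ge3$ with probability proportional to $e^{-2\psi\theta_a}$. The comparator always has propensity $1/2$, so $c(\pi)\to0$.

Thus (C) and (R) require BSO $o(M)$ under both loggers.

Fix $\psi\in I$. Put $\lambda=-2\psi\le M/2$ and $\xi_a=\theta_a-f_a(\psi)$. Let $\bar\Lambda$ be the average of $e^{\lambda\xi_a-\lambda^2/2}$ over $a\ge3$. Replacing the normalizer $\bar\Lambda$ by one turns the law of $\xi_B$ into $\mathcal N(\lambda,1)$. It changes the probability of any event by at most
$$\mathbb E|\bar\Lambda-1|\le\sqrt{e^{\lambda^2}/(K-2)}=\mathcal O(K^{-1/4}).$$
So the law of $\theta_B$ is within $o(1)$ of $\mathcal N(-\psi-2M,1)$. By symmetry, $B$ is uniform and independent of $\theta_B$.

The law of $(S,\pi_0)$ under the informative logger given $\psi\in I$ is therefore within $o(1)$ of its law under the ignorable logger given $-\psi\in I$. In the first case, a BSO of $o(M)$ forces the probability of playing action 2 to tend to zero. In the second, it forces this probability to tend to one. This is a contradiction. ∎

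## D PROOF OF THEOREM 3

Fix the context, an action $a$ and a number $v$. Write $r_a$ for the reward, and let
$$m_j=\mathbb E_{Q_a}[r_a\mid Y_{a,1},\dots,Y_{a,j}],\qquad0\le j\le\infty.$$
Let $H_a(v)$ be the event that $m_j\ge v$ for some $j\le\infty$. Splitting this event according to the first such $j$ gives $\mathbb E_{Q_a}[(r_a-v)\mathbf 1_{H_a(v)}]\ge0$. Hence
$$\mathbb E_{Q_a}\big[(v-r_a)_+\mathbf 1_{H_a(v)}\big]\le\mathbb E_{Q_a}(r_a-v)_+.$$
The true joint law of $\theta_a$ and its stream has density $dP_a/dQ_a$ with respect to the working law. Changing measure on both sides gives
$$\mathbb E\big[(v-r_a)_+\mathbf 1_{H_a(v)}\big]\le\kappa^2\,\mathbb E(r_a-v)_+.\tag{9}$$
The threshold $v_a=\max_{b\ne a}r_b-\varepsilon$ is independent of $\theta_a$ and its stream. So (9) also holds with $v=v_a$.

Suppose that $E_\varepsilon$ holds, $\hat a=a$ and $r_{(1)}-r_a>\varepsilon$. Then $a$ is not optimal, so $v_a=r_{(1)}-\varepsilon$. Moreover $m_{N_a}\ge v_a$, so $H_a(v_a)$ holds however $N_a$ was chosen. Therefore
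$$(r_{(1)}-r_{\hat a}-\varepsilon)_+\mathbf 1_{E_\varepsilon}\le\sum_a(v_a-r_a)_+\mathbf 1_{H_a(v_a)} .$$
Take expectations, apply (9), and use the identity
$$\sum_a(r_a-v_a)_+=r_{(1)}-r_{(2)}+\sum_{j=1}^K(\varepsilon-r_{(1)}+r_{(j)})_+ .$$
Averaging over the context proves the bound.

For sharpness, take three i.i.d. rewards equal to $1$, $-1$ and $0$ with probabilities $p$, $p-p^2$ and $1-2p+p^2$. Observations are noiseless, and the adversary hides exactly the rewards equal to $-1$. A hidden action has estimate $p^2>0$, and $E_0$ always holds. Greedy loses one when a single reward is $-1$ and the others are zero. Both sides of the inequality equal $3p+\mathcal O(p^2)$, so their ratio tends to one as $p\to0$. ∎
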